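# BooVI with a Frozen Seed: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bootstrapped value iteration (BooVI), due to Liu, Cai, Yang and Wang, explores by acting on an upper order statistic of posterior samples. Their main theorem bounds its regret in linear Markov decision processes by $O(\sqrt{d^3H^3T\iota^2})$, for dimension $d$, horizon $H$, $T$ steps, and a logarithmic factor $\iota$. We give a short, self-contained proof of this theorem. Once the algorithm's random seed is fixed, the order statistic is a deterministic Lipschitz bonus, whose size we need to know only up to a constant factor. The proof has two lemmas and uses only the Azuma–Hoeffding inequality, the Gaussian tail bound, and nets of the unit ball. It gives explicit constants and allows fewer posterior samples than the original statement.

## 1 Introduction

Exploration in reinforcement learning with function approximation requires some measure of uncertainty about the value function. For least-squares value iteration (LSVI) in linear Markov decision processes (MDPs), two such measures are well understood.

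- Optimistic LSVI [9] adds an explicit elliptical bonus. Its value functions have $d+d^2$ parameters, so a covering argument controls their dependence on the data.
- Randomized LSVI [12] perturbs the regression weights with Gaussian noise. Its estimates are optimistic only with constant probability, and the resulting regret bound is larger.

BooVI [10] draws many posterior samples and uses an upper order statistic, which recovers the regret of optimistic LSVI. Its value functions depend on polynomially many sampled weights, far too many to cover. Liu et al. therefore analyze a second sequence of value functions, which have an exact elliptical bonus. They show that these approximate the computed ones at rate $1/\sqrt{k}$ in episode $k$, and carry the approximation error through both the regression and the regret decomposition. Their proof uses eighteen lemmas, six of them quoted from other work. This raises a question: can one analyze the computed value functions directly?

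We show that one can. Write each posterior sample as $\overline\omega+\Lambda^{-1/2}g$ with $g$ standard Gaussian, and draw all the vectors $g$ before the first episode. These vectors are independent of the environment, so we can condition on them and need not cover them. The computed value function then depends on the data only through $(\overline\omega,\Lambda^{-1/2})$, however many samples are drawn. The proof becomes simpler in two respects.

- There is only one sequence of value functions. The auxiliary sequence, its $1/\sqrt k$ approximation, the resulting regression error, and the mismatch between greedy actions all disappear.
- Fewer tools are needed. A single union bound over a net of the unit ball replaces the self-normalized concentration inequality and the covering lemma for elliptical bonuses.

The argument also repairs a step in [10] concerning the number of samples (Remark 4.4).

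**More Related Work:** We know of no proof of the theorem other than that of [10]. From it we keep the observation that order statistics are Lipschitz and can be located by binomial counting on a net. A related net argument for exceedance frequencies appears in the analysis of ensemble sampling [8]. Discretizing the parameters of the value function and the optimism recursion follow [9], and the elliptical potential argument is from [5, 1]. Controlling least squares by an exponential supermartingale and a net follows [11]. Writing posterior samples in terms of standard noise is customary in linear Thompson sampling [2]. Our contribution is to condition on that noise so that the covering argument applies to BooVI itself. For other algorithms that obtain optimism from maxima or quantiles of an ensemble, see [7, 3] in linear MDPs and [4] in tabular MDPs.

## 2 Background

**Episodic Markov Decision Process.** An episodic MDP has a state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H$, transition kernels $\mathcal P_h$, and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ for $h\in[H]$. Write $[\mathcal P_hV](s,a)=\int V(s')\,\mathcal P_h(\mathrm ds'\mid s,a)$. The values of a deterministic policy $\pi$ and the optimal values satisfy $V^\pi_{H+1}=V^*_{H+1}=0$ and
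$$
V_h^\pi(s)=(r_h+\mathcal P_hV^\pi_{h+1})(s,\pi_h(s)),\qquad V_h^*(s)=\max_a\,(r_h+\mathcal P_hV^*_{h+1})(s,a).
$$
In episode $k\in[K]$, the agent follows a policy $\pi^k$ from an arbitrary, possibly adaptively chosen, state $s_1^k$, and visits the pairs $(s_h^k,a_h^k)$. We set $T=KH$ and
$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].
$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_\Lambda=(x^\top\Lambda x)^{1/2}$, and $\Phi$ is the standard Gaussian distribution function. We write $\min\{x,c\}^+$ for the point of $[0,c]$ nearest to $x$.

## 3 Bootstrapped Value Iteration

We recall BooVI in the setting of its regret theorem: action values are linear in a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, the prior is $\mathcal N(0,I_d)$, and the likelihood is Gaussian with $\sigma=1$.

**Gaussian Posterior.** Let $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$, and let $X_h^k$ be the matrix with rows $(\phi_h^\tau)^\top$ for $\tau<k$. Given $\widetilde V_{h+1}^k$, let $y_h^k$ be the vector with entries $r_h(s_h^\tau,a_h^\tau)+\widetilde V_{h+1}^k(s_{h+1}^\tau)$ for $\tau<k$. The posterior is $\mathcal N(\overline\omega_h^k,(\Lambda_h^k)^{-1})$, where
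$$
\Lambda_h^k=I_d+(X_h^k)^\top X_h^k,\qquad
\overline\omega_h^k=(\Lambda_h^k)^{-1}(X_h^k)^\top y_h^k=\operatorname*{argmin}_{\omega}\big\{\|\omega\|^2+\|y_h^k-X_h^k\omega\|^2\big\}.\tag{3.1}
$$

**Algorithm 1** (BooVI [10]). The inputs are sample sizes $N_k$, ratios $0<\alpha<\beta<1$, and an extrapolation parameter $\nu>1$. In episode $k$:

1. Draw $n_k$ uniformly from the integers in $[\alpha N_k,\beta N_k]$, and set $\widetilde V_{H+1}^k=0$.
2. For $h=H,\dots,1$, draw $N_k$ independent samples $\omega_h^{k,i}$ from the posterior. Let $\widehat Q_h^k(s,a)$ be the average of the numbers $\langle\phi(s,a),\omega_h^{k,i}\rangle$, and let $Q_h^{k,(n_k)}(s,a)$ be the $n_k$-th smallest of them. Set
$$
\widetilde Q_h^k=\min\big\{(1-\nu)\widehat Q_h^k+\nu Q_h^{k,(n_k)},\,H-h+1\big\}^+,\qquad \widetilde V_h^k(s)=\max_a\widetilde Q_h^k(s,a).
$$
3. Follow the policy $\pi^k$ that is greedy for $\widetilde Q^k$, breaking ties by a fixed rule.

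## 4 Main Results

**Linear Markov Decision Process.** We use the model of [9, 10].

**Definition 4.1** (Linear MDP). An MDP is linear with feature map $\phi$ if, for each $h$, there are a vector $\theta_h\in\mathbb R^d$ and a vector $\mu_h$ of $d$ signed measures on $\mathcal S$ such that $r_h=\langle\phi,\theta_h\rangle$ and $\mathcal P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$.

**Assumption 4.2.** The MDP is linear, with $\|\phi(s,a)\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\|\mu_h(\mathcal S)\|\le\sqrt d$ for all $s,a,h$.

As usual, the mass of each signed measure here means its total variation, so that $\|\int V\,\mathrm d\mu_h\|\le\sqrt d\,\|V\|_\infty$. This is how the assumption is used in [10, (5.11)], and it is our only use of the bound on $\mu_h$.

**Regret of BooVI for Linear MDPs.** Fix a failure probability $p\in(0,1]$, and write
$$
M=3dT/p,\qquad \iota=\log M.
$$

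**Theorem 4.3.** *Let Assumption 4.2 hold with $d\ge2$. Take $\nu=dH$, $\alpha=\Phi(c_\alpha\sqrt\iota)$ and $\beta=\Phi(c_\beta\sqrt\iota)$, where $c_\alpha=1.6$ and $c_\beta=1.65$. For any fixed sequence of integers $N_k\in[M^4,M^{16}]$, Algorithm 1 is well defined and, with probability at least $1-p$,*
$$
\mathrm{Regret}(K)\le100\sqrt{d^3H^3T\iota^2}.
$$

*Proof.* See Section 5. □

The choice $N_k=\lceil81d^6T^4k/p^4\rceil$ lies in $[M^4,M^6]$ and gives Theorem 4.4 of [10]. The choice $N_k=\lceil M^4\rceil$ saves a factor of order $d^2k$.

**Remark 4.4** (Role of the Constants). The constants cannot simply be taken sufficiently large. For $n_k$ to exist we need $(1-\alpha)N_k\ge1$, and hence $N_k\ge M^{c_\alpha^2/2}$. The choice in [10, (5.12)–(5.13)] has $c_\alpha>5$, which is incompatible with $N_k=O(M^6)$. The discrepancy arises just before (C.15) there, where $e^{-4(c_\beta^2+1)\iota}$ is treated as a constant multiple of $M^{-4}$. We track numerical constants to obtain the theorem with its stated sample size.

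## 5 Proof

**Preliminary Reductions.** The points $1.55\sqrt\iota$, $1.6\sqrt\iota$, $1.65\sqrt\iota$ and $1.7\sqrt\iota$ bound three consecutive intervals. Since $M\ge6$ and $1.7^2<3$, each interval has standard Gaussian measure at least
$$
\frac{0.05\sqrt\iota}{\sqrt{2\pi}}\,M^{-3/2}\ \ge\ \gamma:=\frac{M^{-3/2}}{40}.\tag{5.1}
$$
In particular, $(\beta-\alpha)N_k\ge M^{5/2}/40>1$, so the algorithm is well defined.

The regret never exceeds $T$, so the theorem is trivial if $T\le10^4d^3H^3\iota^2$. We may therefore assume
$$
K\ge10^4\iota^2,\qquad\text{which implies}\qquad \iota\ge9\quad\text{and}\quad\sqrt K\ge300\sqrt\iota.\tag{5.2}
$$
All nets below have radius $\eta=1/(dT)$. By Lemma A.1, the unit sphere and the unit ball each have such a net with at most $M^d$ points.

**Freezing the Seed.** Before the first episode, draw all the indices $n_k$ and all the vectors $g_h^{k,i}\sim\mathcal N(0,I_d)$, independently of one another and of the environment. We call this collection the *seed*. Setting
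$$
\omega_h^{k,i}=\overline\omega_h^k+(\Lambda_h^k)^{-1/2}g_h^{k,i}
$$
implements Algorithm 1 exactly. Conditionally on the seed and the past, each transition still has law $\mathcal P_h(\cdot\mid s_h^k,a_h^k)$.

For $u\in\mathbb R^d$, let $q_h^k(u)$ be the $n_k$-th smallest of the numbers $\langle u,g_h^{k,i}\rangle$. Let $\overline g_h^k$ be the average of the vectors $g_h^{k,i}$, and define
$$
b_h^k(u)=q_h^k(u)-(1-1/\nu)\langle u,\overline g_h^k\rangle.
$$
The function $b_h^k$ is positively homogeneous and depends only on the seed. Averages and order statistics commute with adding a constant, so we have the exact identity
$$
\widetilde Q_h^k=\min\Big\{\langle\phi,\overline\omega_h^k\rangle+\nu\, b_h^k\big((\Lambda_h^k)^{-1/2}\phi\big),\,H-h+1\Big\}^+.\tag{5.3}
$$

**Concentration Event.** The first lemma concerns the seed alone.

**Lemma 5.1** (Good Seeds). *Call the seed good if, for all $(k,h)$, the function $b_h^k$ is $12\sqrt{d\iota}$-Lipschitz and*
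$$
1.5\sqrt\iota\,\|u\|\le b_h^k(u)\le2\sqrt\iota\,\|u\|\qquad\text{for all }u\in\mathbb R^d.
$$
*The seed is good with probability at least $1-T/M$.*

*Proof.* Fix $(k,h)$ and drop these indices. The coordinates of $g^1,\dots,g^N$ and of $\sqrt N\,\overline g$ are standard Gaussian. They are all at most $6\sqrt\iota$ in absolute value, except with probability at most $2d(N+1)M^{-18}\le4d/M^2$. In that case, with $G=6\sqrt{d\iota}$,
$$
\max_i\|g^i\|\le G,\qquad\|\overline g\|\le G/\sqrt N\le G\eta.
$$
Moving every entry of a list by at most $t$ moves each order statistic by at most $t$. Hence $q$ is $G$-Lipschitz and $b$ is $2G$-Lipschitz.

For a fixed unit vector $u'$, the numbers $\langle u',g^i\rangle$ are independent standard Gaussians. If $q(u')<1.55\sqrt\iota$, at least $\alpha N$ of them are below $1.55\sqrt\iota$. If $q(u')>1.7\sqrt\iota$, at most $\beta N$ of them are below $1.7\sqrt\iota$. By (5.1), either case requires an empirical frequency to deviate from its mean by at least $\gamma$. Hoeffding's inequality (Lemma A.2) gives
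$$
\mathbb P\big(q(u')\notin[1.55\sqrt\iota,\,1.7\sqrt\iota]\big)\le2e^{-2N\gamma^2}\le2e^{-M/800}\le2M^{-d-2},
$$
where the last step uses $M\ge3dK$ and (5.2). So $q$ lies in this interval at every point of a net of the unit sphere, except with probability at most $2/M^2$.

On these two events, any unit vector $u$ and its nearest net point $u'$ satisfy
$$
|b(u)-q(u')|\le2G\eta\le12\sqrt\iota/T\le0.05\sqrt\iota.
$$
Homogeneity gives the claimed bounds for all $u$. The failure probability is at most $(4d+2)/M^2\le1/M$ for each of the $T$ pairs $(k,h)$. □

**Model Estimation Error.** From now on we condition on a good seed. Every $b_h^k$ is then a deterministic function.

**Lemma 5.2** (Model Estimation Error). *Given any good seed, with probability at least $1-T/M$, the bound*
$$
\big|\langle\phi,\overline\omega_h^k\rangle-(r_h+\mathcal P_h\widetilde V_{h+1}^k)\big|\le1.5\,\nu\sqrt\iota\,\|\phi\|_{(\Lambda_h^k)^{-1}}
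$$
*holds on $\mathcal S\times\mathcal A$ for all $(k,h)$.*

*Proof.* Fix $(k,h)$, and write $X,y,\Lambda,\overline\omega$ for the quantities in (3.1). For a function $V$ on $\mathcal S$, let $\varepsilon(V)$ be the vector with entries $V(s_{h+1}^\tau)-[\mathcal P_hV](s_h^\tau,a_h^\tau)$ for $\tau<k$. Put $\widetilde V=\widetilde V_{h+1}^k$ and $w=\theta_h+\int\widetilde V\,\mathrm d\mu_h$. Since $0\le\widetilde V\le H-1$, Assumption 4.2 gives
$$
r_h+\mathcal P_h\widetilde V=\langle\phi,w\rangle,\qquad y=Xw+\varepsilon(\widetilde V),\qquad\|w\|\le H\sqrt d\le0.71\nu.
$$
By Cauchy–Schwarz and a union bound over $(k,h)$, it suffices to show that $\|\overline\omega-w\|_\Lambda\le1.5\nu\sqrt\iota$ with probability at least $1-1/M$.

If $\overline\omega\ne w$, set $x=(\overline\omega-w)/\|\overline\omega-w\|_\Lambda$, so that $\|x\|^2+\|Xx\|^2=1$. Since $\Lambda(\overline\omega-w)=X^\top\varepsilon(\widetilde V)-w$,
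$$
\|\overline\omega-w\|_\Lambda=\langle x,\Lambda(\overline\omega-w)\rangle\le\langle Xx,\varepsilon(\widetilde V)\rangle+0.71\nu.\tag{5.4}
$$
If $h=H$, then $\widetilde V=0$ and we are done. Assume $h<H$, so that $H\ge2$ and $\nu\ge4$.

For $v\in\mathbb R^d$ and $B\in\mathbb R^{d\times d}$, define the deterministic function
$$
V_{v,B}(s)=\max_a\,\min\Big\{H\sqrt K\langle\phi(s,a),v\rangle+\nu\,b_{h+1}^k\big(B\phi(s,a)\big),\,H-h\Big\}^+.
$$
By (5.3), $\widetilde V=V_{v,B}$ for $v=\overline\omega_{h+1}^k/(H\sqrt K)$ and $B=(\Lambda_{h+1}^k)^{-1/2}$. Comparison with $\omega=0$ in (3.1) gives $\|\overline\omega_{h+1}^k\|\le\|y_{h+1}^k\|\le H\sqrt K$, and clearly $\|B\|\le1$. Thus $x$, $v$ and the rows of $B$ are $d+2$ points of the unit ball. We bound the inner product in (5.4) when these points lie in a net, and then round.

*Bound on the net.* Fix $x'$, $v'$ and the rows of $B'$ in a net of the unit ball, and let $V'=V_{v',B'}$. The terms of $\langle Xx',\varepsilon(V')\rangle$ are martingale differences: given the history up to and including $a_h^\tau$, the $\tau$-th term has mean zero and lies in an interval of length $H|\langle\phi_h^\tau,x'\rangle|$. Apply Lemma A.2 with $\lambda=4d\sqrt\iota/H$ and $z=(d+1)^2\iota$. There are at most $M^{d(d+2)}=e^z/M$ choices of $(x',v',B')$. So with probability at least $1-1/M$, all of them satisfy
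$$
\langle Xx',\varepsilon(V')\rangle\le\nu\sqrt\iota\left(\frac{\|Xx'\|^2}{2}+\frac{(d+1)^2}{4d^2}\right).\tag{5.5}
$$

*Rounding.* Round $x$, $v$ and the rows of $B$ to their nearest net points, obtaining $(x',v',B')$. Since $\|X\|\le\sqrt K$, we have $\|Xx'\|\le1+\eta\sqrt K\le1.01$. As $d\ge2$, the right side of (5.5) is then at most $1.1\nu\sqrt\iota$.

Also $\|B-B'\|\le\eta\sqrt d$. Clipping and maximization are nonexpansive, so the Lipschitz bound on $b_{h+1}^k$ gives
$$
\|\widetilde V-V'\|_\infty\le\eta\big(H\sqrt K+12\nu d\sqrt\iota\big).
$$
Using $\|Xx\|\le1$, $\|\varepsilon(V')\|\le H\sqrt K$ and (5.2), we obtain
$$
\begin{aligned}
\langle Xx,\varepsilon(\widetilde V)\rangle-\langle Xx',\varepsilon(V')\rangle
&\le\|\varepsilon(\widetilde V-V')\|+\|X(x-x')\|\,\|\varepsilon(V')\|\\
&\le2\sqrt K\,\|\widetilde V-V'\|_\infty+\eta T\\
&\le\frac3d+\frac{24\nu\sqrt\iota}{H\sqrt K}\ \le\ 0.42\nu.
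\end{aligned}
$$
Hence (5.4) is at most $1.1\nu\sqrt\iota+1.13\nu$. This is at most $1.5\nu\sqrt\iota$ because $\sqrt\iota\ge3$. □

The two lemmas say that the bonus dominates the regression error and has the same order. The usual optimism argument now applies to $\widetilde Q$ itself.

*Proof of Theorem 4.3.* Condition on a good seed, and consider the event of Lemma 5.2. The function $r_h+\mathcal P_h\widetilde V_{h+1}^k$ takes values in $[0,H-h+1]$, and clipping to this interval is monotone and nonexpansive. So (5.3) and the two lemmas give
$$
0\le\widetilde Q_h^k-(r_h+\mathcal P_h\widetilde V_{h+1}^k)\le4\nu\sqrt\iota\,\|\phi\|_{(\Lambda_h^k)^{-1}}.
$$
The left inequality implies $\widetilde V_h^k\ge V_h^*$ by backward induction on $h$. At $a=\pi_h^k(s)$, the right inequality gives
$$
(\widetilde V_h^k-V_h^{\pi^k})(s)\le4\nu\sqrt\iota\,\|\phi(s,a)\|_{(\Lambda_h^k)^{-1}}+\big[\mathcal P_h(\widetilde V_{h+1}^k-V_{h+1}^{\pi^k})\big](s,a).
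$$
Let $Z_k=\sum_{h=1}^H\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\in[0,H]$. Let $\mathcal F_k$ be generated by the seed, the first $k-1$ episodes, and $s_1^k$; these determine $\pi^k$ and all the matrices $\Lambda_h^k$. Unrolling the recursion yields
$$
\mathrm{Regret}(K)\le4\nu\sqrt\iota\,\sum_{k=1}^K\mathbb E[Z_k\mid\mathcal F_k].
$$
By Lemma A.2, the last sum is at most $\sum_kZ_k+H\sqrt{K\iota/2}$, except on an event of probability at most $1/M$ given the seed.

Finally, $\det\Lambda_h^{k+1}=\big(1+\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\big)\det\Lambda_h^k$, and $t\le2\log(1+t)$ on $[0,1]$. Therefore
$$
\sum_{k=1}^K\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le2\log\det\Lambda_h^{K+1}\le2d\log(1+K)\le2d\iota.
$$
Cauchy–Schwarz gives $\sum_kZ_k\le H\sqrt{2dK\iota}$, and so
$$
\mathrm{Regret}(K)\le4dH\sqrt\iota\,\Big(H\sqrt{2dK\iota}+H\sqrt{K\iota/2}\Big)\le8\sqrt{d^3H^3T\iota^2}.
$$
The total failure probability, including that of a bad seed, is at most $(2T+1)/M\le p$. □

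## 6 Conclusion

Given its seed, BooVI is an optimistic LSVI algorithm with a deterministic bonus function. The regret bound needs only two properties of that bonus: it is Lipschitz, and it lies between suitable multiples of the elliptical norm. The Gaussian law and the ranks of the samples enter only in verifying these properties. We have not tried to minimize the number of samples or the leading constant.

## A Supporting Lemmas

We record two textbook facts in the form used above.

**Lemma A.1** (Nets). *For $0<\eta\le1$, every subset of the unit ball of $\mathbb R^d$ contains an $\eta$-net of itself with at most $(3/\eta)^d$ points.*

*Proof.* Take a maximal $\eta$-separated subset. The open balls of radius $\eta/2$ around its points are disjoint and lie in the ball of radius $3/2$. Compare volumes. □

**Lemma A.2** (Azuma–Hoeffding). *Let $\xi_1,\dots,\xi_m$ be martingale differences such that, given the past, $\xi_j$ lies in an interval of predictable length $\ell_j$. For fixed $\lambda,z>0$,*
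$$
\mathbb P\Big(\sum_j\xi_j\ge\frac\lambda8\sum_j\ell_j^2+\frac z\lambda\Big)\le e^{-z}.
$$
*In particular, if every $\ell_j$ equals a constant $\ell>0$, then $\mathbb P(\sum_j\xi_j\ge t)\le e^{-2t^2/(m\ell^2)}$ for all $t>0$.*

*Proof.* Hoeffding's lemma [6] states that a centered variable $\xi$ in an interval of length $\ell$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\ell^2/8}$. Applying it conditionally shows that $\exp(\lambda\sum_j\xi_j-\lambda^2\sum_j\ell_j^2/8)$ has mean at most one. Markov's inequality gives the first claim. For the second, take $\lambda=4t/(m\ell^2)$ and $z=2t^2/(m\ell^2)$. □
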